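# The Complexity of Approximating a Nonlinear Program with Few Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic programming has a weak approximation algorithm over every polytope, but the known guarantees for polynomial programming decay exponentially with the degree. We ask whether the degree is the right parameter, and consider instead the dimension $N$ of the space spanned by the partial derivatives of the objective.

For an objective of degree $d$ in $n$ variables over a polytope given by inequalities, we estimate the maximum with error at most $1-N^{-O(\log 2nd)}$ times the range. The algorithm is deterministic and runs in time polynomial in the input length and $N$. Under the exponential time hypothesis the exponent is optimal up to a constant factor, as instances with $N=2^{\Theta(\sqrt n)}$ show. With one more logarithmic factor in the exponent we also find a feasible point. In particular, separable polynomial programs of unbounded degree (written in unary) have a polynomial time approximation with an inverse quasi-polynomial guarantee.

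**Key words:** approximation, polynomial programming, partial derivatives, semidefinite programming, two-prover games.

## 1 Introduction

Let $f^*$ and $f_*$ be the maximum and minimum of a polynomial $f$ on a polytope. Bellare and Rogaway [2] call a number $\tilde f$ a *$\mu$-approximation* if $|\tilde f-f^*|\le\mu(f^*-f_*)$. Every feasible value achieves $\mu=1$, so what matters is the *margin* $1-\mu$. They show that margin $n^{-\delta}$ is NP-hard to achieve for some $\delta>0$. On the other side, quadratic objectives admit margin $\Omega(n^{-2})$ [23], and objectives of fixed degree $d$ admit margin $n^{-O(d)}$ [17].

The definition in [2] leaves one choice open. This is the *norm*, the feature of an instance against which the margin is measured. There it is the number of variables, and the definition is recommended for its invariance under rescaling of the utility and affine changes of variables. Another norm has the same invariances. Let $\partial f$ be the linear span of $f$ and all its partial derivatives of all orders, and put
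$$N=\dim\partial f .$$
A quadratic has $N\le n+2$. Many polynomials of high degree also have small $N$. For example, a *separable* objective $\sum_i g_i(x_i)$ has $N\le nd+1$.

Does a small value of $N$ by itself make a program weakly approximable, whatever the degree? We show that it does, and we determine the worst-case exponent up to a constant factor. Logarithms are to base 2.

### 1.1 Approximating Programs with Few Derivatives

**Theorem 1.1** *For an absolute constant $C$,* POLYNOMIAL PROGRAMMING *has a deterministic $\mu$-approximation with*
$$\mu=1-N^{-C\log(2nd)}$$
*whose running time is polynomial in the input length and $N$.*

Thus the margin $n^{-O(d)}$ can be replaced by $(2nd)^{-O(\log N)}$. The proof also estimates the range $f^*-f_*$ within the factor $N^{C\log(2nd)}$.

As in [2], a $\mu$-approximation is only a number. We can produce a point at the cost of another logarithm.

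**Theorem 1.2** *For an absolute constant $C$, a deterministic algorithm, running in time polynomial in the input length and $N$, finds a feasible $x$ with*
$$f(x)-f_*\ \ge\ N^{-C\log(2nd)\log(2ndN)}\,(f^*-f_*).$$

If every monomial involves at most $k$ distinct variables, then $N\le(nd+1)^k$. This gives the following.

**Corollary 1.3** *Fix $k$, and consider objectives in which each monomial involves at most $k$ variables, with exponents written in unary. Over any polytope given by inequalities, in polynomial time, one can approximate the maximum with margin $2^{-O(\log^2 2nd)}$ and find a point with margin $2^{-O(\log^3 2nd)}$.*

The corollary also covers sums of $t$ univariate polynomials in linear forms, with $n+t$ in place of $n$: introduce one variable for each form. The obstacle in these programs is cancellation. Linear equations among the variables can make the range of $f$ exponentially smaller than the ranges of its terms.

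The theorems give no improvement for multilinear objectives, where $N\ge2^d$. Their use is for objectives that contain high powers.

### 1.2 The Exponent Is Optimal

The quadratic case might suggest that margin $N^{-O(1)}$ is always possible. It is not, unless the exponential time hypothesis (ETH) [19] fails.

**Theorem 1.4** *For some constant $\gamma>0$, a $\mu$-approximation for* POLYNOMIAL PROGRAMMING *with $\mu=1-N^{-\gamma\log(2nd)}$, running in time polynomial in the input length and $N$, would decide* 3SAT *formulas of size $t$ in time $2^{O(t^{0.6})}$. This contradicts* ETH.

The hard instances have multilinear objectives with coefficients $\pm1$, constraints written in unary, and $N=2^{\Theta(\sqrt n)}$. The theorem does not rule out an inverse polynomial margin when $N$ is polynomial in $n$.

### 1.3 Background, Techniques and Related Work

The weak approximation for quadratic programming is due to Vavasis [23]. He, Li and Zhang [17] treat fixed degree over general convex sets. In fixed dimension there are approximation schemes relative to the range [7, 18]. Bernasconi, Castiglioni, Celli and Farina [3] give quasi-polynomial time schemes for fixed degree, with error measured by the range on an enclosing $\ell_1$ ball. We know of no earlier quasi-polynomial guarantee when both degree and dimension are unbounded, even for separable objectives.

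The space $\partial f$ was introduced as a complexity measure by Nisan and Wigderson [21]. Identity tests for polynomials with small $N$ were studied by Forbes, Ghosh and Saxena [10]. Such tests decide whether $f$ vanishes, but do not estimate its size on a given polytope.

Our algorithm reaches a feasible point by $m=\mathrm{poly}(n,d)$ small steps. A semidefinite program relaxes each step to a tuple of matrices. The relaxation is a version of the Haagerup tensor norm [22]; see [13] for a related semidefinite program. The tuples are the maximal matrix convex sets of [6].

A step-by-step analysis would lose a factor at each of the $m$ steps. We instead use the fact that derivatives commute. This lets us move the steps onto separate tensor factors in $\log m$ rounds, losing a factor $N$ per round. Once the steps are separated, their average behaves like an ordinary point of the polytope.

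The halving resembles the recursion of Forbes and Shpilka [11]. The last step, measuring the factors one at a time, is familiar from quantum de Finetti theorems [5]. The closest analytic result we know is that of Hartz, Richter and Shalit [16]. They bound a polynomial of a commuting row contraction by its supremum on the ball, with a constant at least exponential in the matrix size. The rounding in Theorem 1.2 uses the product test of Harrow and Montanaro [15] as a potential function.

Theorem 1.4 starts, like the quadratic result of [2], from a two-prover game. We use the games of Moshkovitz and Raz [20]. A determinant raises the gap of the game to a high power while keeping $N$ small.

## 2 Preliminaries

POLYNOMIAL PROGRAMMING

*Instance:* A polynomial $f\in\mathbb Z[x_1,\dots,x_n]$ of degree $d\ge1$, listed by monomials with exponents in unary, and an integer system $Ax\le b$.
*Solutions:* The points of $S=\{x\in[0,1]^n:Ax\le b\}$, assumed nonempty.
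*Utility of Solutions:* $f(x)$.

The algorithms allow binary coefficients. In Sections 2–4, "polynomial" means polynomial in the input length and $N$.

**Coordinates.** A basis of $\partial f$ can be found in polynomial time by repeatedly differentiating and discarding dependent polynomials. No derivative has more monomials than $f$.

Choose vertices $x^0,\dots,x^{n'}$ of $S$ that form an affine basis of its affine hull, and write its points as $x^0+\sum_i y_i(x^i-x^0)$. If some vertex has $|y_i|>2$, substitute it for $x^i$. Each such swap is found by linear programming and doubles the volume of the simplex, so there are polynomially many swaps (cf. [1]). We rename $n'$ as $n$, which only improves our bounds. In the coordinates $y$ the feasible region is a polytope $K$ with
$$0,e_1,\dots,e_n\in K\subseteq[-2,2]^n .$$
Let $\mathcal L$ consist of the constant function 1 and the nonconstant affine functions $\ell$ whose inequalities $\ell\ge0$ define $K$. All are positive at $y^\circ=(e_1+\dots+e_n)/(n+1)$.

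Let $g$ be $f-f(x^0)$ in the new coordinates. For a polynomial $h$ put $\|h\|=\max_K|h|$. Then
$$\|g\|\le f^*-f_*\le2\|g\|. \tag{1}$$

We never expand $g$. In the basis of $\partial f$, let $u\in\mathbb Q^N$ represent $f-f(x^0)$, let $v^T$ be evaluation at $x^0$, and let $D_i$ be differentiation in the direction $x^i-x^0$. The matrices $D_i$ commute. With $D_y=\sum_i y_iD_i$, Taylor's formula reads
$$g(y)=v^Te^{D_y}u .$$
Any other vector $u'$ represents the polynomial $v^Te^{D_y}u'$, on which $D_i$ acts as $\partial/\partial y_i$. We use the symbol $D_i$ for this derivative as well.

The polynomial $g$ vanishes exactly when $v$ is orthogonal to the smallest subspace that contains $u$ and is invariant under the $D_i$. This is easy to test, and then $x^0$ is optimal. So we assume $g\ne0$, and hence $n\ge1$ and $N\ge2$.

Let $\mathcal P$ be the space of complex polynomials in $y$ of degree at most $d$, with the norm $\|\cdot\|$. Put $\Lambda=8d^2$.

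**Lemma 2.1** *For $h\in\mathcal P$, $y\in K$ and any $i$, one of $O(d^2)$ explicit points $y'\in K$ satisfies $|h(y')|\ge|D_ih(y)|/\Lambda$. In particular $D_w$ has norm at most $\Lambda\|w\|_1$ on $\mathcal P$.*

**Proof:** Since $e_i=(e_i-y)-(0-y)$, the restriction $p:[0,1]\to\mathbb C$ of $h$ to one of the segments from $y$ to $e_i$ or to $0$ has $|p'(0)|\ge|D_ih(y)|/2$. Markov's inequality [4] states that $\max|p'|\le2d^2\max|p|$ on $[0,1]$. It gives $\max|p|\ge|D_ih(y)|/(4d^2)$. It also shows that $|p|$ attains half its maximum at some multiple of $1/(2d^2)$. ∎

**Games.** A *projection game* has a bipartite multigraph with edge set $E$, answer sets $\Sigma_1,\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. Answers $a$ at $p$ and $b$ at $q$ satisfy $e=(p,q)$ if $\pi_e(a)=b$. The *value* is the largest fraction of edges satisfied by one assignment of answers.

**Theorem 2.2** [20] *There is a constant $c\ge1$ such that, for every $\epsilon=\epsilon(t)>0$, a* 3SAT *formula of size $t$ reduces to a projection game with*
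$$|E|\le t^{1+o(1)}\epsilon^{-c},\qquad \log|\Sigma_1|\le\epsilon^{-c},\qquad|\Sigma_2|\le\epsilon^{-c}.$$
*The value is 1 if the formula is satisfiable and at most $\epsilon$ otherwise. The reduction takes time polynomial in the size of the game and its answer sets.*

## 3 Approximating the Value

We prove Theorem 1.1. Let $m=2^s$ be the least power of two that is at least $16n^4\Lambda^2$, and let $\varepsilon=2n\Lambda/m$. Then
$$s\le11+4\log(nd),\qquad m\varepsilon^2\le1/4,\qquad\varepsilon\le1/64 .$$
Put $M_0=I$ and $M_i=D_i/m$ for $i\ge1$. Every point $y$ is given an extra coordinate $y_0=1$. Define
$$T(y^1,\dots,y^m)=v^T\prod_{j=1}^m\Big(I+\frac{D_{y^j}}m\Big)u=\sum_{\alpha\in\{0,\dots,n\}^m}T_\alpha\prod_jy^j_{\alpha_j},$$
where $T_\alpha=v^TM_{\alpha_1}\cdots M_{\alpha_m}u$. Let $\tau$ be the maximum of $|T|$ on $K^m$.

For $X=D_z/m$ with $\|z\|_1\le2n$, put $J_z=e^{-X}(I+X)$. On $\mathcal P$ we have $\|X\|\le\varepsilon$, so
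$$\|J_z-I\|\le\sum_{k\ge2}(k-1)\varepsilon^k/k!\le\varepsilon^2 .$$
If $z^1,\dots,z^m$ are such points and $\bar z$ is their average, then for every $y$,
$$T(z^1,\dots,z^m)=\big(e^{D_{\bar z-y}}J_{z^1}\cdots J_{z^m}\,g\big)(y). \tag{2}$$
Take $y$ to maximize $|g|$ on $K$, and take every $z^j=y$. Since $\|J_y^m-I\|\le e^{1/4}-1<1/2$, we obtain
$$\tau\ge\|g\|/2. \tag{3}$$

A *matrix point* is a tuple $Y=(Y_0,\dots,Y_n)$ of real symmetric $2N\times2N$ matrices such that $Y_0=I$ and $\ell(Y):=\sum_i\ell_iY_i\succeq0$ for every $\ell=\sum_i\ell_iy_i$ in $\mathcal L$. For each real or complex unit vector $\xi$, the numbers $\xi^*Y_i\xi$ are then the coordinates of a point of $K$. Hence $\|Y_i\|\le2$.

A *chain* consists of matrix points $Y_1,\dots,Y_m$ and real $2N\times2N$ matrices $W_1,\dots,W_m$ of norm at most 1. Write $B_{j,i}=W_jY_{j,i}$. The *value* of the chain is
$$V=\Big\|\sum_\alpha T_\alpha B_{1,\alpha_1}B_{2,\alpha_2}\cdots B_{m,\alpha_m}\Big\| .$$
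The matrix inside the norm can be computed from the product of the $m$ matrices $\sum_iM_i\otimes B_{j,i}$.

The first lemma finds a good chain. The next two show that no chain is too good.

**Lemma 3.1** *A rational chain with $V\ge\tau/2$ can be found in polynomial time.*

**Proof:** Let $c$ be a rational upper bound on $1+2\sum_{i\ge1}\|M_i\|$, of polynomial length. Let $\delta\in(0,1)$ be chosen below. Our semidefinite program has symmetric variables
$$L_{j,i}=\begin{pmatrix}P_{j,i}&C_{j,i}\\C_{j,i}^T&R_{j,i}\end{pmatrix},\qquad1\le j\le m,\quad0\le i\le n,$$
with $N\times N$ blocks. Set
$$\rho_0=uu^T,\qquad X_j=\sum_iM_iC_{j,i},\qquad\rho_j=X_j+X_j^T-R_{j,0}.$$
We maximize $v^T\rho_mv$ subject to the following, for all $j$:
$$\sum_i\ell_iL_{j,i}\succeq0\ \ (\ell\in\mathcal L),\qquad P_{j,0}\preceq\rho_{j-1}+\delta I,\qquad L_{j,0}\preceq(1+2c^{2m}\|u\|^2)I .$$

Given $y^1,\dots,y^m\in K$, let $w_0=u$ and $w_j=\sum_iy^j_iM_iw_{j-1}$. Take
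$$L_{j,i}=y^j_i\begin{pmatrix}w_{j-1}\\w_j\end{pmatrix}\begin{pmatrix}w_{j-1}\\w_j\end{pmatrix}^T.$$
This is feasible and has $\rho_j=w_jw_j^T$. So the optimum is at least $\tau^2$.

Conversely, take a feasible solution in which every $L_{j,0}$ is positive definite. Let $F_j=L_{j,0}^{1/2}$, with top and bottom halves $F_j'$ and $F_j''$. The matrices $Y_{j,i}=F_j^{-1}L_{j,i}F_j^{-1}$ form a matrix point. Put $\Phi_0=ue_1^T$ and $\Phi_j=\sum_iM_iF_j'Y_{j,i}$. For $j\ge1$ we have $X_j=\Phi_jF_j''^T$, and so
$$\rho_j=\Phi_j\Phi_j^T-(\Phi_j-F_j'')(\Phi_j-F_j'')^T\preceq\Phi_j\Phi_j^T .$$
It follows that $F_j'F_j'^T\preceq H_j$, where $H_j=\Phi_{j-1}\Phi_{j-1}^T+\delta I$. Define
$$W_j=\Phi_{j-1}^TH_j^{-1}F_j',\qquad W_j'=\sqrt\delta\,H_j^{-1}F_j' .$$
Then $W_j^TW_j+W_j'^TW_j'=F_j'^TH_j^{-1}F_j'\preceq I$ and $F_j'=\Phi_{j-1}W_j+\sqrt\delta\,W_j'$. In particular we have a chain.

Let $\Psi_0=\Phi_0$ and $\Psi_j=\sum_iM_i\Psi_{j-1}B_{j,i}$. The row $v^T\Psi_m$ is the first row of the matrix defining $V$. Also
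$$\|\Phi_j-\Psi_j\|\le c\big(\|\Phi_{j-1}-\Psi_{j-1}\|+\sqrt\delta\big).$$
Therefore
$$v^T\rho_mv\le\|v^T\Phi_m\|^2\le\big(V+\|v\|\,mc^m\sqrt\delta\big)^2 .$$

It remains to control precision. The number $\tau$ is positive by (3) and is attained at a tuple of vertices of $K$. So $\tau\ge2^{-\mathrm{poly}}$, and some $\delta=2^{-\mathrm{poly}}$ makes the error term less than $\tau/10$.

The program is bounded, and $L_{j,i}=(\delta/3)y^\circ_iI$ is strictly feasible. The ellipsoid method [14] thus finds a feasible solution within $2^{-\mathrm{poly}}$ of the optimum. Mixing in a little of the strictly feasible solution gives $L_{j,0}\succeq2^{-\mathrm{poly}}I$. All matrices that we invert now have eigenvalues at least $2^{-\mathrm{poly}}$, so the chain can be computed to accuracy $2^{-\mathrm{poly}}$. Shrinking each $Y_j$ slightly toward $(y_i^\circ I)_i$, and each $W_j$ toward 0, lets us round to a rational chain with negligible change in value. ∎

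**Lemma 3.2** *Every chain satisfies*
$$V\le N^s\,\Big\|\sum_\alpha T_\alpha\,Y_{1,\alpha_1}\otimes\cdots\otimes Y_{m,\alpha_m}\Big\| .$$

**Proof:** We first show that real square matrices $U_a,V_a$ of a common size satisfy
$$\Big\|\sum_{a=1}^NU_aV_a\Big\|\le N\Big\|\sum_{a=1}^NU_a\otimes V_a\Big\|. \tag{4}$$
For unit vectors $\eta,\xi$, let $\Gamma=\sum_a(V_a\xi)(\eta^TU_a)$. This matrix has rank at most $N$, so
$$\Big|\eta^T\sum_aU_aV_a\,\xi\Big|=|\mathrm{tr}\,\Gamma|\le N\|\Gamma\| .$$
For unit vectors $p,q$ we have $q^T\Gamma p=(\eta\otimes q)^T\big(\sum_aU_a\otimes V_a\big)(p\otimes\xi)$. This bounds $\|\Gamma\|$ and proves (4).

At level $k=0,\dots,s$, divide $\{1,\dots,m\}$ into $2^k$ equal intervals. For an interval $I$, let $B_I(\alpha)$ be the product of the $B_{j,\alpha_j}$ over $j\in I$, in increasing order. Put
$$O_k=\sum_\alpha T_\alpha\bigotimes_IB_I(\alpha).$$
Split each interval of level $k<s$ into halves $I'$ and $I''$, and let $G$ be the union of the first halves. The $M_i$ commute, so in the product defining $T_\alpha$ we may move the factors indexed by $G$ to the left. This gives
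$$T_\alpha=\sum_{a=1}^N\lambda_a(\alpha_G)\,\lambda'_a(\alpha_{G^c})$$
for suitable scalar functions. Set
$$U_a=\sum_{\alpha_G}\lambda_a(\alpha_G)\bigotimes_IB_{I'}(\alpha),\qquad V_a=\sum_{\alpha_{G^c}}\lambda'_a(\alpha_{G^c})\bigotimes_IB_{I''}(\alpha).$$
Then $O_k=\sum_aU_aV_a$. Up to the order of the tensor factors, $O_{k+1}=\sum_aU_a\otimes V_a$. By (4), $V=\|O_0\|\le N^s\|O_s\|$. Finally, $O_s$ is the matrix in the statement multiplied by $W_1\otimes\cdots\otimes W_m$, which has norm at most 1. ∎

**Lemma 3.3** *For any matrix points $Y_1,\dots,Y_m$, the matrix $O=\sum_\alpha T_\alpha\bigotimes_jY_{j,\alpha_j}$ has norm at most $3\|g\|$.*

**Proof:** For the $2n$ points $z=\pm2ne_i$, put $E_j(z)=(I\pm Y_{j,i}/2)/(2n)$. These matrices are positive semidefinite, and $\sum_zz_iE_j(z)=Y_{j,i}$ for $0\le i\le n$. Hence
$$O=\sum_{z^1,\dots,z^m}T(z^1,\dots,z^m)\bigotimes_jE_j(z^j).$$
The matrix $O$ is symmetric. Let $\psi$ be a unit eigenvector for an eigenvalue of largest modulus. Draw $(z^1,\dots,z^m)$ with probability $\psi^T\big(\bigotimes_jE_j(z^j)\big)\psi$. Then $\|O\|\le\mathbb E|T(z^1,\dots,z^m)|$.

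Let $y^j=\mathbb E[z^j\mid z^1,\dots,z^{j-1}]$. For $\ell\in\mathcal L$, the probability of the history $z^1,\dots,z^{j-1}$ times $\ell(y^j)$ equals
$$\psi^T\big(E_1(z^1)\otimes\cdots\otimes E_{j-1}(z^{j-1})\otimes\ell(Y_j)\otimes I\big)\psi\ \ge0 .$$
So every $y^j$ lies in $K$, and so does their average $\bar y$. Put $w=\bar z-\bar y$. By (2) at the point $\bar y$ and Lemma 2.1,
$$|T(z^1,\dots,z^m)|\le e^{\Lambda\|w\|_1}(1+\varepsilon^2)^m\|g\|\le e^{1/4}e^{\Lambda\|w\|_1}\|g\| .$$

Each coordinate $w_i$ is a sum of $m$ martingale differences, each lying conditionally in an interval of length $4n/m$. Hoeffding's lemma gives
$$\mathbb E\,e^{\pm n\Lambda w_i}\le e^{2n^4\Lambda^2/m}\le e^{1/8}.$$
By convexity,
$$\mathbb E\,e^{\Lambda\|w\|_1}\le\frac1n\sum_i\mathbb E\,e^{n\Lambda|w_i|}\le2e^{1/8}.$$
The lemma follows because $2e^{3/8}<3$. ∎

By (3) and the three lemmas, the chain that we find satisfies
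$$\|g\|/4\le V\le3N^s\|g\| .$$
Compute a rational $\sigma\in[V/2,V]$ and put $\tilde R=\sigma/(3N^s)$. By (1), the range $R=f^*-f_*$ satisfies $R/(48N^s)\le\tilde R\le R$.

We output $\tilde f=f(x^0)+\tilde R/2$. It exceeds $f^*$ by at most $R/2$ and falls short of $f^*$ by at most $R-\tilde R/2$. The margin is therefore at least
$$\frac1{96N^s}\ge N^{-18\log(2nd)} .$$
This proves Theorem 1.1.

## 4 Finding a Point

We prove Theorem 1.2. The vectors in the proof of Lemma 3.2 eventually have exponential dimension. To obtain an algorithm, we replace them after each round by tensor products of short vectors.

Call $\chi\in(\mathbb C^{2N})^{\otimes k}$ *narrow* if it has rank at most $N$ as a matrix across every bipartition of its factors. We assume that it is given in the form $\chi_{i_1\dots i_k}=v^TG_{1,i_1}\cdots G_{k,i_k}u$, with $N\times N$ matrices whose entries are Gaussian rationals. Write $\chi(a_1,\dots,a_k)$ for its contraction with the vectors $a_j$, and $\|\chi\|_2$ for its Euclidean norm.

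**Lemma 4.1** *Given a narrow $\chi\ne0$, one can find in polynomial time vectors $a_j$ of norm at most 1 with $|\chi(a_1,\dots,a_k)|\ge N^{-O(\log kN)}\|\chi\|_2$.*

**Proof:** On two copies of the tensor space, let $\Pi=\bigotimes_j(I+\mathrm{swap}_j)/2$, where $\mathrm{swap}_j$ exchanges the two copies of factor $j$. Put
$$Z(\chi)=\|\Pi(\chi\otimes\chi)\|_2^2\big/\|\chi\|_2^4 .$$
Expanding $\Pi$ shows that $Z$ is the average, over all subsets of the factors, of $\mathrm{tr}\,\rho^2$, where $\rho$ is the normalized reduced density matrix of the subset [15]. So $1/N\le Z\le1$ for narrow tensors. Both $Z$ and the norm can be computed by multiplying transfer matrices of size at most $N^4$.

Let $\theta=(kN)^{-4}$ and $\lambda=101\ln(1/\theta)$, and consider the potential
$$\ln\|\chi\|_2^2+\lambda\ln Z(\chi).$$
We show how to contract the first factor so that the potential drops by $O(1/k)$. Contraction preserves narrowness. After $k$ contractions we have a scalar, for which $Z=1$. The lemma follows, since $\lambda\ln N=O(\log N\log kN)$.

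Normalize $\chi$, and take its Schmidt decomposition $\chi=\sum_i\sqrt{p_i}\,e_i\otimes\chi_i$ with $p_1\ge p_2\ge\cdots$. There are at most $N$ terms. Let $\Pi'$ be the analogue of $\Pi$ on the remaining factors, and put $Z_{il}=\|\Pi'(\chi_i\otimes\chi_l)\|_2^2$. The vector $(I\otimes\Pi')(\chi\otimes\chi)$ is already fixed by $\mathrm{swap}_1$, so
$$Z:=Z(\chi)=\sum_{i,l}p_ip_lZ_{il}.$$
Projecting away the terms with $p_i<\theta$ lowers the potential by $O(\lambda N^2\theta)=O(1/k)$. After renormalizing, we may assume that every $p_i\ge\theta$.

For a probability vector $q$ and phases $\omega_i$, the unit tensor $\phi=\sum_i\sqrt{q_i}\,\omega_i\chi_i$ is proportional to a contraction of $\chi$ with a unit vector. That contraction has squared norm $(\sum_iq_i/p_i)^{-1}\ge\theta$.

Let $\zeta$ be a primitive root of unity of order $2N^2+1$. Take $\omega_i=\zeta^{\,ir+i^2r'}$, with $r,r'$ uniform modulo that order. The numbers $i+l$ and $i^2+l^2$ determine $\{i,l\}$, and $\Pi'(\chi_i\otimes\chi_l)=\Pi'(\chi_l\otimes\chi_i)$. Therefore
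$$\mathbb E\,Z(\phi)=2\sum_{i,l}q_iq_lZ_{il}-\sum_iq_i^2Z_{ii}. \tag{5}$$

We try all $r,r'$, with $q$ equal to $p$, to a point mass, or to the uniform distribution on a pair. If some candidate has $Z(\phi)\ge1.01Z$, the potential does not drop, because $\ln\theta+\lambda\ln1.01\ge0$. Otherwise (5) gives
$$Z_{ii}<1.01Z,\qquad\sum_ip_i^2Z_{ii}>0.99Z,\qquad Z_{il}+\tfrac14(Z_{ii}+Z_{ll})<1.01Z\quad(i\ne l).$$
Put $\beta=1-p_1$. The first two inequalities give $\beta<0.02$, and then $Z_{11}>0.98Z$. The third gives $Z_{1l}<0.8Z$ for $l\ne1$. Consequently
$$Z\le(1-\beta)^2Z_{11}+1.6\beta Z+1.01\beta^2Z ,$$
which implies $Z_{11}\ge(1+0.2\beta)Z$. The candidate $\phi=\chi_1$ thus changes the potential by at least $\ln(1-\beta)+\lambda\ln(1+0.2\beta)\ge0$.

Every candidate has squared norm at least $\theta$ and $Z\ge1/N$, so inverse polynomial errors fit within the allowance $O(1/k)$. It suffices to diagonalize approximately, round the candidates to rational vectors in the unit ball, and keep the one of largest potential. ∎

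**Separating the steps.** Start with the chain of Lemma 3.1. At level $k$ we keep vectors $\eta_I,\xi_I$ of norm at most 1 for each interval $I$, and we track
$$V_k=\Big|\sum_\alpha T_\alpha\prod_I\eta_I^*B_I(\alpha)\xi_I\Big| .$$
Approximate singular vectors give $V_0\ge V/2$. To pass to the next level, form
$$\chi=\sum_\alpha T_\alpha\bigotimes_I\big(\eta_I^*B_{I'}(\alpha)\big)^T\otimes\big(B_{I''}(\alpha)\xi_I\big).$$
This tensor has the required product form, and its matrices $G_{j,i}$ are polynomials in the $D_i$. They commute, so $\chi$ is narrow.

View $\chi$ as a matrix from the first halves to the second halves. Its trace has modulus $V_k$ and its rank is at most $N$, so $\|\chi\|_2\ge V_k/\sqrt N$. Apply Lemma 4.1. Give $I'$ the vectors $(\eta_I,a_{I'})$ and give $I''$ the vectors $(\bar a_{I''},\xi_I)$. Then $V_{k+1}\ge N^{-O(\log mN)}V_k$. After $s$ rounds,
$$V_s\ge N^{-O(s\log mN)}\|g\|. \tag{6}$$

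**Extracting a point.** The intervals are now single indices $j$. Absorb $W_j$ into $\eta_j$, and put
$$c_j=\eta_j^*\xi_j,\qquad y^j_i=\xi_j^*Y_{j,i}\xi_j/\|\xi_j\|^2,\qquad w^j_i=\eta_j^*(Y_{j,i}-y_i^jI)\xi_j .$$
Then $y^j\in K$. Let $b_j$ be the norm of the component of $\eta_j$ orthogonal to $\xi_j$. We have $|c_j|^2+b_j^2\le1$ and $|w_i^j|\le2b_j$. With $X_j=D_{y^j}/m$, define
$$Q_j=e^{-X_j}\big(c_j(I+X_j)+D_{w^j}/m\big).$$
As in (2), $V_s=|(Q_1\cdots Q_mg)(\bar y)|$, where $\bar y\in K$ is the average of the $y^j$.

Say that an operator $Q$ has *cost* $\kappa$ if, given $y\in K$ and a polynomial $h$ represented by a vector in $\mathbb C^N$, we can find $y'\in K$ with $|h(y')|\ge|Qh(y)|/\kappa$. By Lemma 2.1, $D_i$ has cost $\Lambda$. Costs multiply under composition. They add under sums, since we can evaluate the summands and continue with the one whose ratio of modulus to cost is largest.

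Expand the exponential in $Q_j$, which terminates at order $d$. The cost of $Q_j$ is then at most
$$|c_j|(1+\varepsilon^2)+b_j\varepsilon e^\varepsilon\le\sqrt{(1+\varepsilon^2)^2+\varepsilon^2e^{2\varepsilon}}\le1+2\varepsilon^2 .$$
So $Q_1\cdots Q_m$ has cost at most $e^{1/2}<2$. The procedure follows only one summand of each sum and uses Lemma 2.1 $O(md)$ times. It runs in polynomial time and returns $y'\in K$ with $|g(y')|\ge V_s/2$.

Output the better of $x^0$ and the point corresponding to $y'$. Its utility is at least $f_*+V_s/2$. By (1) and (6), this proves Theorem 1.2.

## 5 The Complexity of Improving the Exponent

We prove Theorem 1.4. Apply Theorem 2.2 to a formula of sufficiently large size $t$, with $\delta=1/(100c)$ and $\epsilon=1/\lceil t^\delta\rceil$. Delete isolated vertices.

Repeat some edges once so that $|E|=\kappa^2$ is a perfect square. For an unsatisfiable formula the value is now at most $2\epsilon$. Name the edges $e_{ii'}$ for $1\le i,i'\le\kappa$, and write $q(e)$ for the right endpoint of $e$. Identify $\Sigma_2$ with $\mathbb Z_h$, and put $k=\kappa h$. Then $k\le t^{0.52}$.

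**The constraints.** For each right vertex $q$ and each $b\in\Sigma_2$ introduce a variable $x_{q,b}\in[0,1]$, and require $\sum_bx_{q,b}\le1$.

Let $r=\lceil\epsilon^{-2}\log(2|\Sigma_1|)\rceil=O(t^{0.03})$. For every sequence $e_1,\dots,e_r$ of edges with a common left endpoint, and all $b_1,\dots,b_r\in\Sigma_2$, require
$$\sum_{j=1}^rx_{q(e_j),b_j}\ \le\ \max_{a\in\Sigma_1}\big|\{j:\pi_{e_j}(a)=b_j\}\big|. \tag{7}$$

**Lemma 5.1** *If the formula is satisfiable, the indicator vector of some assignment to the right vertices is feasible. If it is not, every feasible $x$ satisfies $\sum_e\sum_bx_{q(e),b}^2\le3\epsilon\kappa^2$.*

**Proof:** In the first case take an assignment satisfying every edge. The answer at the common left endpoint witnesses (7).

In the second case let $b(q)$ maximize $x_{q,b}$. Fix a left vertex. Draw $r$ of its edges independently and uniformly, and average (7) with $b_j=b(q(e_j))$, divided by $r$. The left side becomes the mean of $\max_bx_{q(e),b}$ over the edges at this vertex.

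By Hoeffding's bound for a maximum of $|\Sigma_1|$ averages, the right side is at most the best fraction of these edges satisfied by one answer $a$, plus $\sqrt{\ln|\Sigma_1|/(2r)}\le\epsilon$. Summing over left vertices, weighted by degree, gives
$$\sum_e\max_bx_{q(e),b}\le3\epsilon\kappa^2 .$$
Finally, $\sum_bx_{q,b}^2\le\max_bx_{q,b}$. ∎

**The objective.** Let $H(x)$ be the $k\times k$ matrix whose entry in row $(i,b)$ and column $(i',b')$ is $x_{q(e_{ii'}),\,b'-b}$. Introduce four $k\times k$ matrices of variables $X^+,X^-,Y^+,Y^-$ in $[0,1]$. Require, entry by entry,
$$X^++X^-\le H(x),\qquad Y^+=X^+,\qquad Y^-=X^- .$$
The objective is the multilinear polynomial
$$f=\det(X^+-X^-)\,\det(Y^+-Y^-).$$
The origin is feasible, and $f$ is a square on the feasible region. Hence $f_*=0$.

The derivatives of a $k\times k$ determinant are spanned by its $\binom{2k}k$ minors. Thus $N\le16^k$. Also $d=2k$ and $4k^2\le n\le5k^2$. Since $N\ge2^d$, we have $N=2^{\Theta(\sqrt n)}$.

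**Lemma 5.2** *If the formula is satisfiable then $f^*\ge(\kappa/e)^k$. Otherwise $f^*\le(3\epsilon\kappa)^k$.*

**Proof:** At the indicator vector of Lemma 5.1, each $h\times h$ block of $H(x)$ is a permutation matrix. So $H(x)$ is a 0/1 matrix with all row and column sums equal to $\kappa$. The matrix $X^+-X^-$ can be any signing of it.

For a uniformly random signing, the expected squared determinant is the permanent of $H(x)$ [12]. By the theorem of Egorychev and Falikman [8, 9], a doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k$. Hence $f^*\ge\kappa^kk!/k^k\ge(\kappa/e)^k$.

For an unsatisfiable formula, Lemma 5.1 gives
$$\|X^+-X^-\|_F^2\le\|H(x)\|_F^2\le3\epsilon\kappa^2h=3\epsilon\kappa k .$$
The arithmetic–geometric mean inequality for the squared singular values then gives $f\le(3\epsilon\kappa)^k$. ∎

Take $\gamma=\delta/20$. Since $N\le2^{4k}$ and $2nd\le t^2$, the assumed algorithm has margin at least $t^{-0.4\delta k}$. Because $f_*=0$, its output satisfies:

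(1) if the formula is satisfiable, $\tilde f\ge t^{-0.4\delta k}(\kappa/e)^k$;

(2) if it is unsatisfiable, $\tilde f\le2(3\epsilon\kappa)^k$.

The ratio of these two bounds is at least $\frac12\big(t^{0.6\delta}/(3e)\big)^k$, which exceeds 1 for large $t$. So $\tilde f$ decides the formula.

The objective has $(2^kk!)^2$ monomials, and there are at most $(\kappa^2h)^r$ constraints of type (7). The instance can be written in unary in time $2^{O(t^{0.6})}$, and $N$ obeys the same bound. This proves Theorem 1.4.

Two questions remain open. The first is whether a point can be found in polynomial time with the margin of Theorem 1.1. The second is whether separable programs admit an inverse polynomial margin. The determinant above has few derivatives, but we do not know how to write it as a sum of comparably few powers of linear forms, so our lower bound does not reach that case.
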